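\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\avg}{avg}

\title{The Optimal Round Complexity of Federated Saddle Point\\ Optimization with Unequal Convexity and Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study federated minimax problems in which every client's objective is $\beta$-smooth, $\mu_x$-strongly convex and $\mu_y$-strongly concave. Hou et al.\ (2021) gave an algorithm that matches Minibatch Mirror-prox for arbitrary clients and improves on it for very similar ones. We determine the number of communication rounds that this problem requires, up to universal constants, as a function of the conditioning, the number of local steps, the heterogeneity, the noise and the accuracy. For $\mu_x=\mu_y=\mu$, our algorithm improves the local-step and heterogeneity terms of their bound by a factor $\beta/\mu$, and the noise-induced drift term by at least $\sqrt{\beta/\mu}$. For unequal moduli it also replaces $\beta/\min\{\mu_x,\mu_y\}$ by $\beta/\sqrt{\mu_x\mu_y}$. The algorithm joins (i) a local extragradient method with momentum and (ii) a consensus penalty that grows with time. The matching lower bound holds for all randomized algorithms and loses no logarithmic factor, including in the number of clients.
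\end{abstract}

\begin{table}[ht]
\centering\small
\caption{Rounds sufficient for $\E\|z'-z^*\|^2\le\epsilon$. A star marks the use of one noiseless gradient per round. Logarithms are omitted for earlier work, but not in the last two rows.}
\label{tab:rates}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\toprule
\textbf{Algorithm}&\textbf{Communication rounds}\\
\midrule
Minibatch Mirror-prox \cite{bsg}&$\kappa_0+S_\sigma/n$\\
Optimal centralized method at the server (*) \cite{kg}&$\kappa$\\
Local extragradient \cite{bez22}&$\kappa_0+S_\sigma/n+\kappa_0\sqrt{S_\sigma}+\kappa_0S_\zeta$\\
SCAFFOLD-Catalyst-S (*) \cite{hou}&$\min\{\kappa_0,\ \kappa_0^2/\tau+S_\sigma/n+\kappa_0\sqrt{S_\sigma}+\kappa_0S_\zeta\}$\\
Two-phase extragradient, $\zeta=0$ only \cite{nov}&$\kappa_0/\tau+\min\{\kappa_0,S_\sigma\}+S_\sigma/n$\\
\midrule
Sliding-Restart-S (*), optimal&$\mathcal R=1+\kappa\ell/\tau+\kappa\min\{\ell,\log(1+S/\kappa)\}$\\
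Sliding-Restart-S, optimal&$\mathcal R+S_\sigma/n$\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[ht]
\centering\small
\caption{Notation}
\label{tab:notation}
\begin{tabular}{ll@{\qquad}ll}
\toprule
$n$&number of clients&$\kappa$&$\beta/\sqrt{\mu_x\mu_y}$\\
$\tau$&stochastic gradients per client per round&$\kappa_0$&$\beta/\mu$, so that $\kappa\le\kappa_0$\\
$\mu$&the smaller modulus, $\mu_x$&$\ell$&$\log(D^2/\epsilon)$\\
$\zeta$&heterogeneity&$S_\zeta$&$\zeta/(\mu\sqrt\epsilon)$\\
$\sigma^2$&oracle variance&$S_\sigma$&$\sigma^2/(\tau\mu^2\epsilon)$\\
$D$&bound on the initial distance&$S$&$S_\zeta+S_\sigma$\\
\bottomrule
\end{tabular}
\end{table}

\section{Introduction}
In federated learning \cite{mcmahan}, clients keep their own data and compute locally between exchanges with a server. Exchanges are expensive, so an algorithm is judged by how many it needs. We consider the problem
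\begin{equation}\label{eq:problem}
\min_x\max_y\Big\{f(x,y):=\frac1n\sum_{i=1}^nf_i(x,y)\Big\},
\end{equation}
where each $f_i$ is smooth and strongly convex-concave, and client $i$ can draw $\tau$ stochastic gradients of $f_i$ per round.

Hou, Thekumparampil, Fanti and Oh \cite{hou} proposed SCAFFOLD-Catalyst-S for \eqref{eq:problem}. It never needs more than $\tilde O(\kappa_0)$ rounds, and it needs fewer when the clients are similar. However, the gain in their bound appears only if $\tau>\kappa_0$, $S_\zeta<1$ and $S_\sigma<1$ (Table~\ref{tab:rates}). At that level of similarity, each client's own saddle point already solves \eqref{eq:problem} to the required accuracy. Their bound also sees only the smaller of the two moduli. They left open both tight lower bounds and an accelerated counterpart for minimization.

We show that local steps help over a much wider range, and we find the exact order of the gain. Analyses of federated averaging multiply the distance between the clients' iterates by $\beta$. We instead let each client keep its own iterate and enforce agreement through multipliers. Heterogeneity then enters only through the size of the optimal multipliers. Since no bound on client drift is needed, the clients can also use momentum, which reduces $\kappa_0$ to $\kappa$.

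\subsection{Our Contributions}
\begin{itemize}
\item We give an algorithm that needs $O(\mathcal R)$ rounds in the oracle model of \cite{hou}, and $O(\mathcal R+S_\sigma/n)$ rounds with no noiseless gradients (Theorem~\ref{thm:upper}). It needs heterogeneity to be bounded only at the solution. Its stepsizes depend on neither $\zeta$ nor $\sigma$.
\item We prove that both bounds are optimal up to universal constants among all randomized algorithms, whenever $n\ge2$ and $\beta\ge4\max\{\mu_x,\mu_y\}$ (Theorem~\ref{thm:lower}).
\item We obtain the same characterization for strongly convex minimization, with $\kappa=\sqrt{\beta/\mu}$ (Corollary~\ref{cor:min}).
\end{itemize}

\section{Related Work}
Local extragradient methods for \eqref{eq:problem} were analyzed in \cite{bsg,bez22}, and local methods with drift correction in \cite{hou,proxskip}. Under the present assumptions, the bounds of \cite{bsg,bez22,proxskip} are at least of order $\kappa_0$. Recent work treats monotone \cite{wangkale} and affine \cite{affine} operators. For identical clients and a single modulus, Novoselov et al.\ \cite{nov} found the round complexity up to logarithms in $n$. This is the closest result to ours, and Appendix~\ref{app:nov} discusses it. If the clients' Hessians differ by at most $\delta$, the optimal deterministic complexity is of order $(\delta/\mu)\ell$ \cite{sim21,sim22}. That is a different assumption: $\delta$ can be of order $\beta$ however small $\zeta>0$ is.

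On one machine with unequal moduli, $\kappa\log(1/\epsilon)$ exact gradients are necessary \cite{zhz} and sufficient \cite{kg}. A near-optimal single-loop method appears in \cite{zhangxu}, and decentralized problems with bilinear coupling are treated in \cite{metelev}. Our local step combines Tseng's splitting \cite{tseng} with Nesterov averaging in one variable, in the spirit of \cite{diag}. Its potential function is related to the partial conjugate used in \cite{kg}.

Our outer loop is consensus ADMM \cite{admm} with the communication sliding of Lan, Lee and Zhou \cite{llz}, who obtained $O(1/\sqrt\epsilon)$ rounds for nonsmooth strongly convex minimization. Varying the penalty to exploit strong convexity or monotonicity goes back to \cite{cp,dy}. Following a local method by a centralized one is the idea of FedChain \cite{fedchain}, and is also used in \cite{nov}.

Our lower bound builds on several known devices. These are splitting a chain function between two groups of clients \cite{as,wps}, rotating a truncated chain at random \cite{ws}, and hiding its next link with noise \cite{wbss}. The noise in \cite{wbss,nov} reveals a link with small probability. The luckiest client then advances several links in one round, which costs a factor of about $\log n$. We avoid this with Gaussian noise and a smooth convex-concave link that stays closed outside a cone. The wall function of \cite{wall} uses cones for a related purpose in nonsmooth minimization.

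\section{Preliminaries}
We write $z=(x,y)$ and let $z^*$ be the saddle point of $f$.

\begin{definition}
A differentiable $g$ is $(\mu_x,\mu_y)$-strongly convex-concave if $g-\frac{\mu_x}2\|x\|^2+\frac{\mu_y}2\|y\|^2$ is convex in $x$ and concave in $y$. It is $\beta$-smooth if $\nabla_xg$ and $\nabla_yg$ are each $\beta$-Lipschitz in $x$ and $\beta$-Lipschitz in $y$.
\end{definition}

Every $f_i$ has both properties. After exchanging the players if necessary, $0<\mu:=\mu_x\le\mu_y\le\beta$. We measure distances in the norm
\[
\|z\|_\mu^2=\|x\|^2+(\mu_y/\mu_x)\|y\|^2 ,
\]
which dominates the Euclidean norm and equals it in the setting $\mu_x=\mu_y$ of \cite{hou}. Algorithms start at the origin, and $\|z^*\|_\mu\le D$.

\begin{definition}
The clients are $\zeta$-heterogeneous if $\|\nabla f_i(z)-\nabla f_j(z)\|\le\zeta$ for all $i,j,z$. Their heterogeneity at the solution is $\zeta_*^2=\frac1n\sum_i\|\nabla f_i(z^*)\|^2$.
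\end{definition}

Since $\nabla f(z^*)=0$, we have $\zeta_*\le\zeta$.

\begin{definition}
A call by client $i$ at $z$ uses fresh independent randomness and returns an unbiased estimate of $\nabla f_i(z)$ with mean squared error at most $\sigma^2$. In the \emph{stochastic model}, a round consists of $\tau$ sequential calls by each client, after which all information is shared. In the \emph{starred model}, each client also begins each round with one noiseless call. Queries and the output are arbitrary measurable functions of the available information and a random seed.
\end{definition}

The starred model is that of \cite{hou}, with their synchronization probability read as $1/\tau$, as in their own comparisons. One of their rounds contains two exchanges, which affects only constants.

\section{Baselines}
\subsection{Minibatch Methods}
The server can spend a round to obtain one estimate of $\nabla f$. Its variance is at most $\sigma_0^2$, where
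\[
\sigma_0^2=0\ \text{ (starred model)},\qquad \sigma_0^2=\sigma^2/(n\tau)\ \text{ (stochastic model)}.
\]
Any centralized method can be run in this way. This gives the first two rows of Table~\ref{tab:rates}, neither of which gains from similar clients.

\subsection{SCAFFOLD-Catalyst-S}
This method solves a sequence of proximal subproblems with a descent-ascent version of SCAFFOLD \cite{scaffold}. In our notation, Theorem~3 of \cite{hou} bounds its round complexity by
\begin{equation}\label{eq:hou}
\tilde O\Big(\min\Big\{\kappa_0,\ \frac{\kappa_0^2}\tau+\frac{S_\sigma}n+\kappa_0\sqrt{S_\sigma}+\kappa_0S_\zeta\Big\}\Big).
\end{equation}
The two entries of the minimum use different parameter settings.

\section{Sliding-Restart-S}\label{sec:alg}
We describe the algorithm in rescaled coordinates. Put $\alpha=\sqrt{\mu_x/\mu_y}$ and
\[
F_i(x,y)=f_i(x,\alpha y)/\mu,\qquad h_i=F_i-\tfrac12\|x\|^2+\tfrac12\|y\|^2 .
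\]
The Euclidean norm in the new coordinates is $\|\cdot\|_\mu$ in the old ones. Each $h_i$ is convex-concave. Its $xx$, mixed and $yy$ smoothness constants are at most $\kappa/\alpha$, $\kappa$ and $\kappa\alpha$. Note that $\kappa\alpha=\beta/\mu_y\ge1$.

Momentum brings these three constants to the same size. We drop the client index and set
\[
\alpha_t=\max\Big\{\alpha,\frac2{t+1}\Big\},\qquad A_t=20\kappa^2+\frac{t(t+1)}4,\qquad \eta_t=\frac t{A_{t-1}} .
\]
Before step $t$, a client holds an iterate $z_{t-1}$ and a momentum point $\tilde z_{t-1}=(\tilde x_{t-1},\tilde y_{t-1})$. Define
\begin{align}
\pi_t(z)&=\big((1-\alpha_t)\tilde x_{t-1}+\alpha_tx,\ y\big),\notag\\
H_t(z)&=\Big(\nabla_xh(\pi_t(z)),\ -\frac{\nabla_yh(\pi_t(z))-(1-\alpha_t)\nabla_yh(\tilde z_{t-1})}{\alpha_t}\Big).\label{eq:H}
\end{align}
Let $\hat H_t(z)$ be the estimate of $H_t(z)$ formed from two fresh calls, one at $\pi_t(z)$ and one at $\tilde z_{t-1}$. We write $\avg$ for the average over clients.

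\begin{algorithm}[ht]
\caption{Sliding-S$(N,k)$: $N$ epochs of $k$ local steps}
\begin{algorithmic}
\STATE \textbf{Client input:} its own starting point $z_0$
\STATE each client sets $\tilde z_0=z_0$ and $\lambda=0$; the server sets $\bar z=0$
\FOR{$r=1,\dots,N$}
\STATE $I_r=\{(r-1)k+1,\dots,rk\}$, \ $W_r=\sum_{t\in I_r}t$
\STATE $\theta_r=0$ if $r=1$, and $\theta_r=W_r/(12k^2)$ otherwise
\FOR{each client in parallel, and $t\in I_r$ in order}
\STATE $g_t\gets\hat H_t(z_{t-1})$
\STATE $w_t\gets\big(z_{t-1}-\eta_t(g_t-\lambda-\theta_r\bar z)\big)/\big(1+\eta_t(1+\theta_r)\big)$
\STATE $z_t\gets w_t-\eta_t(\hat H_t(w_t)-g_t)$, \quad $\tilde z_t\gets\pi_t(w_t)$
\ENDFOR
\STATE each client \textbf{sends} $\hat z=W_r^{-1}\sum_{t\in I_r}t\,w_t$; the server \textbf{broadcasts} $\bar z\gets\avg\hat z$
\STATE each client sets $\lambda\gets\lambda-\theta_r(\hat z-\bar z)$
\ENDFOR
\STATE \textbf{Client output:} its own $z_{Nk}$
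\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Sliding-Restart-S$(B)$, for an integer $B\ge T_0/\tau$, where $T_0=\lceil13\kappa\rceil$}
\begin{algorithmic}[1]
\STATE Set $k_0=\min\{\tau,T_0\}$ and $N_0=\lceil T_0/k_0\rceil$.
\STATE Run Sliding-S$(N_0,k_0)$ $\lfloor B\tau/(N_0k_0)\rfloor$ times, then Sliding-S$(B,\tau)$ once. Each run starts from the outputs of the previous one.
\STATE Average the clients' outputs and project onto the ball of radius $D$ about the origin.
\STATE If $B\ge T_0$, the server repeats lines 1--2 from this point, acting as a single client with objective $f$ and $\tau=1$. It spends one round on each call.
\STATE Return the last point, in the original coordinates, as $z'$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $0<\epsilon\le D^2/100$ and
\begin{equation}\label{eq:R}
\mathcal R=1+\frac\kappa\tau\log\frac{D^2}\epsilon+\kappa\min\Big\{\log\frac{D^2}\epsilon,\ \log\Big(1+\frac{\zeta}{\kappa\mu\sqrt\epsilon}+\frac{\sigma^2}{\kappa\tau\mu^2\epsilon}\Big)\Big\}.
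\end{equation}
Sliding-Restart-S attains $\E\|z'-z^*\|_\mu^2\le\epsilon$ in $O(\mathcal R)$ rounds in the starred model, and in $O(\mathcal R+\sigma^2/(n\tau\mu^2\epsilon))$ rounds in the stochastic model. The constants are universal, and $\zeta$ may be replaced by $\zeta_*$.
\end{theorem}

\noindent\textbf{Proof Sketch.} Up to a telescoping term, $H_t$ behaves like a monotone operator, and it is $2\kappa$-Lipschitz once $\alpha_t=\alpha$. The local inequalities therefore telescope across epochs, and so do the terms containing $\lambda$ and $\bar z$. A run of Sliding-S with $T=Nk$ steps multiplies the error by $O(\kappa^2/T^2)$ and adds $O(\zeta_*^2/(\mu N)^2+\sigma^2/(\mu^2T))$. The short runs remove the initial error, the long run reduces the additive terms, and the server contracts what remains. Appendices~\ref{app:stage} and~\ref{app:restart} give the full proof.

\medskip
We now compare with \eqref{eq:hou}. Since $\log(1+a+b)\le a+\sqrt b$,
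\[
\mathcal R\le1+\min\Big\{2\kappa\ell,\ \frac{\kappa\ell}\tau+\sqrt{\kappa S_\sigma}+S_\zeta\Big\}.
\]
When $\mu_x=\mu_y$, the three terms in the second entry improve on \eqref{eq:hou} by factors $\kappa$, $\sqrt\kappa$ and $\kappa$, and the term $S_\sigma/n$ disappears. For example, take $\tau=\kappa$ and $S_\zeta=S_\sigma=1$. Every earlier bound for heterogeneous clients in Table~\ref{tab:rates} is then of order $\kappa$, while $\mathcal R=O(\ell)$. With unequal moduli there is a further gain, since $\kappa$ can be as small as $\sqrt{\kappa_0}$.

\begin{remark}
Given its budget $B$, the algorithm uses the same parameters for all $\zeta$, $\sigma$ and $\epsilon$. It uses $D$ only in line 3, and only the first entry of the minimum in \eqref{eq:R} relies on that projection.
\end{remark}

\section{Lower Bound}
\begin{theorem}\label{thm:lower}
Let $n\ge2$, $\beta\ge4\mu_y$ and $0<\epsilon\le D^2/100$. Suppose that a randomized algorithm with $R$ rounds attains $\E\|x'-x^*\|^2\le\epsilon$ on every instance with parameters $(\mu_x,\mu_y,\beta,\zeta,\sigma,D)$, in every dimension. Then $R=\Omega(\mathcal R)$ in the starred model, and $R=\Omega(\mathcal R+\sigma^2/(n\tau\mu^2\epsilon))$ in the stochastic model. The constants are universal.
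\end{theorem}

\noindent\textbf{Proof Sketch.} We build a chain whose solution has squared norm of order $\Delta$ and decays over $L\lesssim\kappa$ links. An algorithm must discover about $L\log(\Delta/\epsilon)$ links, and it finds at most one per sequential call. The links together have gradient $O(\mu L\sqrt\Delta)$. If this is below $\zeta$, we divide them between clients. A single link has gradient $O(\mu\sqrt{L\Delta})$. If this is well below $\sigma/\sqrt\tau$, we hide it with noise. Either way, only $O(1)$ links are found per round, and we optimize over $L$ and $\Delta$. Appendix~\ref{app:lower} gives the full proof.

\begin{corollary}\label{cor:min}
Consider minimizing $\frac1n\sum_if_i(x)$, where each $f_i$ is $\mu$-strongly convex and $\beta$-smooth. With $\kappa=\sqrt{\beta/\mu}$, the bounds of Theorem~\ref{thm:upper} hold. If $n\ge2$ and $\beta\ge4\mu$, so do those of Theorem~\ref{thm:lower}.
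\end{corollary}

\section{Conclusion}
We have determined the round complexity of \eqref{eq:problem} up to universal constants, with and without a noiseless gradient in each round. The answer is the same whether heterogeneity is bounded everywhere or only at the solution. Our lower bound uses high dimension, and we have not optimized any constants. We do not treat partial participation or an additional bound on the differences between Hessians.

\appendix
\section{Discussion of Novoselov et al.}\label{app:nov}
For identical clients and bounded variance, Theorem~4.3 of \cite{nov} gives, after $R$ rounds, an error of order
\[
D^2e^{-c\tau R/\kappa_0}+\frac{\sigma^2}{\mu^2n\tau R}\big(1+ne^{-cR/\kappa_0}\big).
\]
Their lower bound matches the resulting number of rounds up to logarithms in $n$. Our upper bound in the stochastic model with $\zeta=0$ and $\mu_x=\mu_y$ is therefore essentially theirs. We add heterogeneous clients, unequal moduli and the starred model, and we close the logarithmic gap. Their paper also covers general monotone operators and noise that grows with the operator, which we do not consider.

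\section{Sliding-S}\label{app:stage}
In this appendix and the next we use the rescaled coordinates of Section~\ref{sec:alg}. Put $s=\sigma/\mu$. Client $i$ has the optimal multiplier $\lambda^*=(\nabla_xF_i(z^*),-\nabla_yF_i(z^*))$. We have $\avg\lambda^*=0$, and $\avg\|\lambda^*\|^2\le\zeta_*^2/\mu^2$ because $\alpha\le1$.

\begin{theorem}\label{thm:stage}
Let $T=Nk$. Then Sliding-S$(N,k)$ satisfies
\[
\E\avg\|z_T-z^*\|^2\le\frac{80\kappa^2}{T^2}\,\E\avg\|z_0-z^*\|^2+\frac{56\zeta_*^2}{\mu^2N^2}+\frac{320s^2}T .
\]
\end{theorem}
\begin{proof}
A superscript $r$ denotes a value at the end of epoch $r$. For each client define the convex quadratic
\begin{equation}\label{eq:U}
U_r(w)=\|w-z^*\|^2+2\ip{\lambda^*-\lambda^{r-1}+\theta_r(w-\bar z^{r-1})}{w-z^*}.
\end{equation}
Sum Lemma~\ref{lem:step} over $t$, apply Jensen's inequality within each epoch, and average over clients:
\begin{equation}\label{eq:sum}
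A_T\,\E\avg\|z_T-z^*\|^2\le A_0\,\E\avg\|z_0-z^*\|^2-\E\sum_{r=1}^NW_r\avg U_r(\hat z^r)+80Ts^2 .
\end{equation}
Let $\delta_r=\|\bar z^r-z^*\|^2\le\avg\|\hat z^r-z^*\|^2$ and $\Lambda_r=\avg\|\lambda^r-\lambda^*\|^2$. We will use $k^2/2\le W_1\le k^2$ and $W_{r+1}=W_r+k^2\le3W_r$.

In the first epoch $\theta_1=0$ and $\lambda^0=\lambda^1=0$, so Young's inequality gives
\[
W_1\avg U_1(\hat z^1)\ge\tfrac12W_1\delta_1-2k^2\Lambda_1 .
\]
For $r\ge2$ put $e=\hat z^r-\bar z^r=(\lambda^{r-1}-\lambda^r)/\theta_r$. The vectors $e$, $\lambda^r$ and $\lambda^*$ all average to zero. Hence
\begin{align*}
&2\avg\ip{\lambda^*-\lambda^{r-1}+\theta_r(\hat z^r-\bar z^{r-1})}{\hat z^r-z^*}\\
&\qquad=\frac2{\theta_r}\avg\ip{\lambda^*-\lambda^r}{\lambda^{r-1}-\lambda^r}+2\theta_r\ip{\bar z^r-\bar z^{r-1}}{\bar z^r-z^*}
\ge\frac{\Lambda_r-\Lambda_{r-1}}{\theta_r}+\theta_r(\delta_r-\delta_{r-1}),
\end{align*}
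and therefore
\[
W_r\avg U_r(\hat z^r)\ge W_r\delta_r+W_r\theta_r(\delta_r-\delta_{r-1})+12k^2(\Lambda_r-\Lambda_{r-1}).
\]
When these bounds are added, every $\delta_r$ has a nonnegative coefficient, because
\[
W_2\theta_2\le\frac{3W_1\cdot2k^2}{12k^2}=\frac{W_1}2,\qquad W_{r+1}\theta_{r+1}-W_r\theta_r=\frac{W_{r+1}+W_r}{12}\le W_r\quad(r\ge2).
\]
So the sum in \eqref{eq:sum} is at least $-14k^2\Lambda_1\ge-14k^2\zeta_*^2/\mu^2$. Divide by $A_T\ge T^2/4$.
\end{proof}

\section{Sliding-Restart-S}\label{app:restart}
\begin{theorem}\label{thm:explicit}
Sliding-Restart-S$(B)$ uses at most $16B$ rounds, and
\[
\E\|z'-z^*\|_\mu^2\le2^{1-B/(28\kappa)}\min\Big\{4D^2,\ 2^{-B\tau/(28\kappa)}D^2+\frac{112\zeta_*^2}{\mu^2B^2}+\frac{640\sigma^2}{\mu^2\tau B}\Big\}+\frac{640\sigma_0^2}{\mu^2B}.
\]
\end{theorem}
\begin{proof}
We first count rounds. A step uses four calls, so an epoch of $\tau$ steps takes four rounds, and the long run takes $4B$. If $\tau<T_0$, the short runs consist of at most $B$ such epochs. If $\tau\ge T_0$, then $N_0=1$. The outputs of the short runs then require no communication, and their at most $4B\tau$ calls fit in $4B$ rounds. So line 2 takes at most $8B$ rounds, and the same holds for line 4.

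Let $\mathcal E_0$ be the mean squared error, averaged over clients, before line 2. We have $T_0\le N_0k_0\le2T_0\le28\kappa$, $80\kappa^2\le T_0^2/2$ and $1/N_0\le\tau/T_0$. By Theorem~\ref{thm:stage}, the error after the short runs is at most
\[
2^{1-B\tau/(28\kappa)}\mathcal E_0+\frac{112\zeta_*^2\tau^2}{\mu^2T_0^2}+\frac{640s^2}{T_0}.
\]
The long run multiplies this by at most $T_0^2/(2B^2\tau^2)$, and adds $56\zeta_*^2/(\mu B)^2+320s^2/(B\tau)$. Since $B\tau\ge T_0$, the error after line 2 is at most
\begin{equation}\label{eq:line2}
2^{-B\tau/(28\kappa)}\mathcal E_0+\frac{112\zeta_*^2}{\mu^2B^2}+\frac{640s^2}{B\tau}.
\end{equation}
Here $\mathcal E_0\le D^2$. Line 3 does not increase the error, and caps it at $4D^2$. If $B\ge T_0$, apply \eqref{eq:line2} to line 4, with $\tau=1$, $\zeta_*=0$ and $s=\sigma_0/\mu$. If $B<T_0$, the claim holds because $2^{1-B/(28\kappa)}\ge1$.
\end{proof}

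\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $B=\lceil C(\mathcal R+\sigma_0^2/(\mu^2\epsilon))\rceil$ for a large universal $C$. Then $B\tau\ge C\kappa\ell\ge T_0$, and the last term in Theorem~\ref{thm:explicit} is at most $\epsilon/3$. If the minimum in \eqref{eq:R} equals $\ell$, then $B\ge C\kappa\ell$, and the entry $4D^2$ gives the result.

Otherwise $B\ge C\kappa\log(1+S/\kappa)$, and we use the second entry. Its first term contributes at most $\epsilon/3$. We have $2^{-B/(28\kappa)}\le(1+S/\kappa)^{-2}$. Also $S/B\le(1+S/\kappa)/C$, because $\log(1+a)\ge a/(1+a)$. The other two terms therefore contribute at most
\[
2^{1-B/(28\kappa)}\Big(\frac{112S^2}{B^2}+\frac{640S}B\Big)\epsilon\le\Big(\frac{224}{C^2}+\frac{1280}C\Big)\epsilon\le\frac\epsilon3.\qedhere
\]
\end{proof}

\section{Lower Bound}\label{app:lower}
We return to the original coordinates. Throughout, $n\ge2$, $\beta\ge4\mu_y$ and $c_0=10^{-8}$.

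\begin{theorem}\label{thm:chain}
Let $R\ge1$, $0<L\le c_0\kappa$ and $0<\Delta\le D^2/3$. Put $J=3R$ if
\begin{equation}\label{eq:conditions}
36\mu L\sqrt\Delta\le\zeta\qquad\text{or}\qquad2\cdot10^6\,\tau\mu^2L\Delta\le\sigma^2,
\end{equation}
and $J=3R\tau$ otherwise. In a sufficiently large dimension, every $R$-round algorithm in the starred model has an instance on which $\E\|x'-x^*\|^2\ge\frac\Delta{16}e^{-2J/L}$.
\end{theorem}

The proof occupies Sections~\ref{sec:instance}--\ref{sec:noise}.

\subsection{The Instance}\label{sec:instance}
Let $x,y\in\R^d$. Take mutually orthogonal $m$-dimensional subspaces $E_1,\dots,E_M$ of $\R^d$ and unit vectors $u_j\in E_j$, and apply one uniformly random orthogonal map to all of them. Let $P_j$ be the projection onto $E_j$, and write $P_jz=(P_jx,P_jy)$. We say that $z$ is \emph{aligned} with $u_j$ if
\[
|\ip{u_j}x|>\tfrac16\|P_jx\|\qquad\text{or}\qquad|\ip{u_j}y|>\tfrac16\|P_jy\| .
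\]

Put $q=L/(L+1)$, and let $b>0$ solve $b+b^2/(2\mu_y)=2\mu L(L+1)$. Since $\kappa\ge4$, we have $b^2\le4\mu_x\mu_yL(L+1)\le4c_0\beta^2$. For $j\ge0$ define
\[
x_j^\circ=\sqrt{\Delta(1-q^2)}\,q^{j-1},\qquad y_j^\circ=\frac b{2\mu_y}(x_j^\circ-x_{j+1}^\circ),\qquad\rho_j=y_j^\circ+x_j^\circ-x_{j+1}^\circ .
\]
Substituting, and using $1-q^2\le2/L$, gives
\begin{equation}\label{eq:rho}
b\rho_j=2\mu Lx_j^\circ,\quad b(\rho_{j-1}-\rho_j)=2\mu x_j^\circ,\quad\sum_{j\ge1}(b\rho_j)^2=4\mu^2L^2\Delta,\quad(b\rho_1)^2\le8\mu^2L\Delta .
\end{equation}
Let $z^\circ=(x^\circ,y^\circ)=\sum_{j=1}^M(x_j^\circ u_j,y_j^\circ u_j)$. The bound on $b^2$ gives $(\mu_y/\mu_x)(y_j^\circ)^2\le(x_j^\circ)^2$, so $\|z^\circ\|_\mu^2\le2\Delta$.

Define the cone $C_j=\{c\in E_j:\|c-\ip c{u_j}u_j\|\le\ip c{u_j}\}$. For $1\le j<M$ let
\begin{equation}\label{eq:link}
\psi_j(x,y)=\max_{\substack{\phi\ge0,\ a,c\in C_j\\ \|v\|\le\rho_j}}\Big\{\ip{\phi(u_j-u_{j+1})-a}x+\ip vy-\tfrac12\|v\|^2-\tfrac14\|a\|^2-\tfrac14\|c\|^2\Big\},
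\end{equation}
where $v$ abbreviates $(\phi+\ip a{u_j})u_j+c$. Lemma~\ref{lem:link} collects the properties of $\psi_j$.

Let $\Gamma(z)=\gamma\sqrt{1+\|z\|^2}$, where $0<\gamma\le1/(12\sqrt M)$. Given weights $\omega_{ij}\in[0,3]$ with $\frac1n\sum_i\omega_{ij}=1$, define
\begin{align*}
g_{ij}(z)&=\omega_{ij}\,\psi_j\big(x,y-\Gamma(z)u_j\big)+(3-\omega_{ij})\,\psi_j\big(0,y-\Gamma(z)u_j\big),\\
f_i(z)&=\mu_x\|x\|^2-\big(\mu_y+\tfrac32b\big)\|y\|^2-b\rho_0\ip{u_1}x+b\sum_{j=1}^{M-1}g_{ij}(z).
\end{align*}
We call $g_{ij}$ \emph{link $j$}. By Lemma~\ref{lem:link}(i) and the chain rule,
\begin{equation}\label{eq:linkgrad}
\nabla g_{ij}(z)=\chi+\chi',\qquad\chi\in(E_j+E_{j+1})\times E_j,\ \ \|\chi\|\le6\rho_j,\qquad\chi'\in\R z,\ \ \|\chi'\|\le6\gamma\rho_j .
\end{equation}

\paragraph{Curvature and smoothness.}
First set $\gamma=0$. By Lemma~\ref{lem:link}(i), $f_i$ is then $(2\mu_x,2\mu_y)$-strongly convex-concave. Links of the same parity act on orthogonal subspaces, so their sum $\Psi_i=\sum_jg_{ij}$ over both parities has a $180$-Lipschitz gradient. Thus $\nabla f_i$ has Lipschitz constant at most $2\mu_y+183b\le0.6\beta$.

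For $\gamma>0$ the sum of the links is $\Psi_i\circ\mathcal T$, where $\mathcal T(z)=z-\Gamma(z)(0,\sum_ju_j)$. This map is bi-Lipschitz, and both $\|D\mathcal T-I\|$ and $\|D^2\mathcal T\|$ are at most $\gamma\sqrt M$. Also, $\nabla\Psi_i$ is bounded. So at almost every $z$, the Hessian of $f_i$ is within $O(\gamma)$ of the Hessian of its $\gamma=0$ version at $\mathcal T(z)$. The implied constant is independent of $m$, $d$ and the rotation. For small $\gamma$, each $f_i$ is therefore $\beta$-smooth and $(\mu_x,\mu_y)$-strongly convex-concave.

\paragraph{The saddle point.}
For $\gamma=0$, Lemma~\ref{lem:link}(ii) shows that both partial gradients of $f$ at $z^\circ$ lie in the span of the $u_j$. For $j<M$ their coefficients are
\[
2\mu x_j^\circ+b\rho_j-b\rho_{j-1}=0\qquad\text{and}\qquad-(2\mu_y+3b)y_j^\circ+b(\rho_j+2y_j^\circ)=0 .
\]
For $j=M$ they are $O(q^M)$. Taking $\gamma>0$ changes $\nabla f(z^\circ)$ by $O(\gamma)$. Strong convex-concavity gives $\|z^\circ-z^*\|_\mu\le\|\nabla f(z^\circ)\|/\mu$.

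The tail $x^\circ_{>J}=\sum_{J<j\le M}x_j^\circ u_j$ has norm tending to $\sqrt\Delta\,q^J$ as $M\to\infty$. We can thus fix $M>J$ large and then $\gamma$ small, independently of $m$, $d$ and the rotation, so that
\begin{equation}\label{eq:tail}
\|z^*\|_\mu^2\le3\Delta\le D^2,\qquad\|x^\circ_{>J}\|-\|x^\circ-x^*\|\ge\tfrac12\sqrt\Delta\,q^J .
\end{equation}

\subsection{Simulated Runs}
Call a random variable \emph{$p$-determined} if it is a function of $(E_j,u_j)_{j\le p}$, the algorithm's seed and the Gaussian vectors used below. Call an event \emph{negligible} if its probability tends to $0$ as first $d\to\infty$ and then $m\to\infty$. The number of queries and $M$ are fixed, so unions over queries and over $j$ remain negligible.

For $u$ uniform on the unit sphere of $\R^m$ and fixed $x\in\R^m$, we have $\Pr(\ip ux>t\|x\|)\le e^{-mt^2/2}$ \cite[Lemma 2.2]{ball}. If $z$ is $p$-determined and $j>p$, then Markov's inequality and this bound give
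\begin{equation}\label{eq:hidden}
\Pr\big(\|P_jz\|>\Gamma(z)/4\big)\le\frac{16m}{\gamma^2(d-Mm)},\qquad\Pr(z\text{ is aligned with }u_j)\le4e^{-m/72}.
\end{equation}

Let $\lev_p(z)$ be the largest $j\in\{2,\dots,p\}$ such that $\|P_jz\|>\Gamma(z)/4$ or $z$ is aligned with $u_{j-1}$. Set it to $1$ if there is no such $j$. Write $\lev=\lev_M$. By \eqref{eq:hidden}, a $p$-determined $z$ has the following properties outside a negligible event:
\begin{equation}\label{eq:level}
\lev(z)\le p+1,\qquad\text{and}\qquad\lev(z)\le p\ \text{ unless $z$ is aligned with }u_p .
\end{equation}

For $p<M$, let $f_i^{(p)}$ be $f_i$ with the links $j>p$ deleted and with $\phi=0$ imposed in link $p$. This function is $p$-determined. By Lemma~\ref{lem:link}(iii), applied at both $(x,y)$ and $(0,y)$,
\begin{equation}\label{eq:agree}
\lev(z)\le p\quad\Longrightarrow\quad\nabla f_i(z)=\nabla f_i^{(p)}(z).
\end{equation}

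In each of the three cases below we define a simulated run of the algorithm, with the same randomness as the real run. Its output is $J$-determined. Outside a negligible event, every simulated answer equals the true answer to the same query, so the two runs coincide.

This suffices to prove Theorem~\ref{thm:chain}. Choose $m$ and $d$ so that the runs coincide with probability at least $3/4$. Given the simulated output $x'$, the law of $x^\circ_{>J}$ is symmetric. So $\ip{x'}{x^\circ_{>J}}\le0$ with probability at least $1/2$, and in that case $\|x'-x^\circ\|\ge\|x^\circ_{>J}\|$. By \eqref{eq:tail}, the real output has $\|x'-x^*\|^2\ge\Delta q^{2J}/4$ with probability at least $1/4$. Finally $q\ge e^{-1/L}$, and some rotation has at least the average error.

We assume without loss of generality that the clients use all their calls.

\subsection{Identical Clients: No Noise}
Suppose that \eqref{eq:conditions} fails. Take $\omega_{ij}=1$ and exact oracles. Answer each client's $t$-th query, counted from the start of the run, with $\nabla f^{(t+1)}$. By induction this query is $t$-determined. By \eqref{eq:level} and \eqref{eq:agree}, the answer is correct outside a negligible event. The output is $(R(\tau+1)+1)$-determined, and $R(\tau+1)+1\le3R\tau$.

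\subsection{Heterogeneous Clients: No Noise}
Suppose that $36\mu L\sqrt\Delta\le\zeta$. Use exact oracles, and split the clients into groups of sizes $n_1=\lceil n/2\rceil$ and $n_2=\lfloor n/2\rfloor$. The first group has $\omega_{ij}=n/n_1$ for odd $j$, and the second has $\omega_{ij}=n/n_2$ for even $j$. All other weights are zero. By \eqref{eq:rho}, \eqref{eq:linkgrad} and orthogonality within each parity,
\[
\Big\|b\sum_j\nabla g_{ij}(z)\Big\|\le(6\sqrt2+6\gamma\sqrt M)\,2\mu L\sqrt\Delta\le18\mu L\sqrt\Delta .
\]
So the clients are $\zeta$-heterogeneous.

In round $r$, let $p\in\{r,r+1\}$ be the index with $\omega_{ip}=0$. Answer client $i$ using $f_i$ with the links $j>p$ deleted. This function is $p$-determined, because $\psi_p(0,\cdot)$ does not involve $u_{p+1}$. By induction, the shared information before round $r$ is $r$-determined, and the client's queries in that round are $p$-determined. By \eqref{eq:hidden} and Lemma~\ref{lem:link}(iii), the deleted links have zero gradient at these queries outside a negligible event. The output is $(R+1)$-determined.

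\subsection{Identical Clients: Gaussian Noise}\label{sec:noise}
Suppose that $2\cdot10^6\tau\mu^2L\Delta\le\sigma^2$, and take $\omega_{ij}=1$. With $E_0=\{0\}$, define
\[
V(z,j)=\big((E_{j-1}+E_j)\times(E_{j-1}+E_j)\big)+\R z .
\]
The oracle draws a standard Gaussian vector $\xi\in\R^{2d}$ and returns
\[
\nabla f(z)+\frac\sigma{\sqrt{5m}}\,\Pi_{V(z,\lev(z))}\,\xi ,
\]
where $\Pi$ denotes orthogonal projection. It is unbiased, and its variance is at most $\sigma^2$ since $\dim V\le5m$.

In round $r$ put $p=2r+1$. The simulation answers noiseless calls with $\nabla f^{(p-1)}$. It answers noisy calls with $f^{(p)}$ and $\lev_p$ in place of $f$ and $\lev$. By induction, the shared information before the round is $(p-2)$-determined, the noisy queries are $p$-determined, and the output is $(2R+1)$-determined. Note that $\lev_p(z)=\lev(z)$ when $\lev(z)\le p$. By \eqref{eq:level} and \eqref{eq:agree}, it remains to show that alignment of a noisy query with $u_p$ is negligible.

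Fix a client. Condition on $(E_j,u_j)_{j<p}$, on $E_p$, on the seed, and on the Gaussian vectors of earlier rounds. Then $u_p$ is uniform on the unit sphere of $E_p$. Let $\mathbb P_u$ be the law of the client's $\tau$ simulated noisy answers given $u_p=u$. Let $\mathbb P_0$ be their law when the mean $\nabla f^{(p)}$ is replaced by $\nabla f^{(p-1)}$ and the noise is unchanged. Neither $\lev_p$ nor $V(z,\lev_p(z))$ involves $u$, so $\mathbb P_0$ does not depend on $u$.

Consider the shift $\nabla f^{(p)}(z)-\nabla f^{(p-1)}(z)$. If $\lev_p(z)<p$, it is zero by Lemma~\ref{lem:link}(iii). If $\lev_p(z)=p$, it is $b$ times a signed sum of three gradients: those of link $p-1$, of link $p-1$ with $\phi=0$, and of link $p$ with $\phi=0$. Each lies in $V(z,p)$ and has norm at most $6(1+\gamma)\rho_1$. So the shift always lies in the noise subspace. By \eqref{eq:rho}, its squared norm is at most
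\[
(20b\rho_1)^2\le3200\mu^2L\Delta\le\frac{\sigma^2}{625\tau}.
\]
Shifting a Gaussian with coordinate variance $\sigma^2/(5m)$ by a vector $e$ gives a likelihood ratio with second moment $\exp(5m\|e\|^2/\sigma^2)$. Conditioning successively on the $\tau$ answers yields
\[
\E_0\big[(d\mathbb P_u/d\mathbb P_0)^2\big]\le e^{m/125}.
\]
Let $\mathcal A_u$ be the event that one of the $\tau$ queries is aligned with $u$. By the Cauchy--Schwarz and Jensen inequalities and the spherical cap bound,
\[
\E_u\mathbb P_u(\mathcal A_u)\le e^{m/250}\big(\E_u\mathbb P_0(\mathcal A_u)\big)^{1/2}\le2\sqrt\tau\,e^{m/250-m/144}.
\]
This tends to zero as $m\to\infty$, which completes the proof of Theorem~\ref{thm:chain}.\qed

\subsection{Round Complexity}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
With no rounds, an algorithm cannot distinguish two instances with $x^*=\pm De_1$, so $R\ge1$. Write $\Delta=16\epsilon Q$ with $Q\le Q_{\max}:=D^2/(48\epsilon)$. Note that $Q_{\max}>2$ and $\log Q_{\max}\ge\ell/7$. Theorem~\ref{thm:chain} gives $2J\ge L\log Q$.

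First take $L=c_0\kappa$ and $Q=Q_{\max}$. Since $J\le3R\tau$, we get $R=\Omega(\kappa\ell/\tau)$.

Next, if $S>0$, take
\[
L=\tfrac{c_0}2\min\{\kappa,S\},\qquad Q=\min\big\{2\max\{1,S/\kappa\},\ Q_{\max}\big\}.
\]
Then $L\sqrt Q\le LQ\le c_0S\le2c_0\max\{S_\zeta,S_\sigma\}$. The conditions \eqref{eq:conditions} read $144L\sqrt Q\le S_\zeta$ and $3.2\cdot10^7LQ\le S_\sigma$, so one of them holds. Hence $6R\ge L\log Q$. If $S\le\kappa$, this gives $R=\Omega(S)$, and $S\ge\kappa\log(1+S/\kappa)$. If $S>\kappa$, it gives $R=\Omega(\kappa\min\{\ell,\log(1+S/\kappa)\})$. Thus $R=\Omega(\mathcal R)$ in the starred model, and so also in the stochastic model.

The remaining term follows from the standard two-point argument. Take $f_i=\frac{\mu_x}2(x-a)^2-\frac{\mu_y}2y^2$ with $a=\pm2\sqrt\epsilon$, and add $\mathcal N(0,\sigma^2)$ noise to the $x$-derivative. By Markov's inequality, the sign of $x'$ identifies $a$ with probability at least $3/4$. The two transcript laws thus have total variation distance at least $1/2$. By Pinsker's inequality their relative entropy, which equals $8n\tau R\mu^2\epsilon/\sigma^2$, is at least $1/2$. Hence $R\ge S_\sigma/(16n)$.
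\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:min}]
For the upper bound, apply Theorem~\ref{thm:upper} to $f_i(x)-\frac\beta2y^2$. For the lower bound, use the functions $f_i(\cdot,0)$ of Section~\ref{sec:instance} with $y_j^\circ=0$ and $b=2\mu L(L+1)\le2c_0\beta$. The relations \eqref{eq:rho} still hold, and the smoothness constant at $\gamma=0$ is at most $2\mu+183b\le0.6\beta$. The rest of the proof applies with $y=0$ and with the $y$-components of all answers omitted.
\end{proof}

\section{Technical Lemmas}
\subsection{Momentum Lemma}
Here and in Section~\ref{sec:step} we fix a client and use the notation of Appendix~\ref{app:stage}. Let
\[
\bar h(z)=h(z)-h(z^*)-\ip{\nabla h(z^*)}{z-z^*},\qquad\mathcal G(z)=\bar h(z)+\ip{\nabla_y\bar h(z)}{y^*-y}.
\]
The function $\bar h$ is convex-concave, with zero value and zero gradient at $z^*$. So $\bar h(x^*,y)\le0\le\bar h(x,y^*)$, and concavity gives $\mathcal G(z)\ge\bar h(x,y^*)\ge0$. Put $a_0=0$ and $a_t=t/\alpha_t=\min\{t(t+1)/2,\,t/\alpha\}$.

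\begin{lemma}\label{lem:momentum}
For all $z$ and all $t\ge1$,
\[
t\,\ip{H_t(z)+z^*-\lambda^*}{z-z^*}\ge a_t\,\mathcal G(\pi_t(z))-a_{t-1}\,\mathcal G(\tilde z_{t-1}).
\]
\end{lemma}
\begin{proof}
The vector $H_t(z)+z^*-\lambda^*$ is the expression \eqref{eq:H} with $\bar h$ in place of $h$. Write $\pi=\pi_t(z)=(\tilde x,y)$. We have $\alpha_t(x-x^*)=(1-\alpha_t)(\tilde x-\tilde x_{t-1})+\alpha_t(\tilde x-x^*)$. Convexity in $x$ and $\bar h(x^*,y)\le0$ then give
\[
\alpha_t\ip{\nabla_x\bar h(\pi)}{x-x^*}\ge\bar h(\pi)-(1-\alpha_t)\bar h(\tilde x_{t-1},y).
\]
By the definition of $\mathcal G$ and concavity in $y$,
\[
\bar h(\pi)=\mathcal G(\pi)+\ip{\nabla_y\bar h(\pi)}{y-y^*},\qquad\bar h(\tilde x_{t-1},y)\le\mathcal G(\tilde z_{t-1})+\ip{\nabla_y\bar h(\tilde z_{t-1})}{y-y^*}.
\]
Combining these and multiplying by $a_t$ proves the claim with $a_t-t$ in place of $a_{t-1}$.

It remains to check that $a_t\le a_{t-1}+t$. This is clear if $a_{t-1}=t(t-1)/2$. Otherwise $a_{t-1}=(t-1)/\alpha$ and $1/\alpha<t/2$, so $a_t\le t/\alpha\le a_{t-1}+t$.
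\end{proof}

\subsection{One Local Step}\label{sec:step}
\begin{lemma}\label{lem:step}
Let $\Phi_t=A_t\|z_t-z^*\|^2+2a_t\mathcal G(\tilde z_t)$. For $t\in I_r$, with $U_r$ as in \eqref{eq:U},
\[
\E\Phi_t\le\E\Phi_{t-1}-t\,\E U_r(w_t)+80s^2 .
\]
\end{lemma}
\begin{proof}
The four block Lipschitz constants of $H_t$ are at most $\kappa\alpha_t/\alpha$, $\kappa$, $\kappa$ and $\kappa\alpha/\alpha_t$. So $H_t$ is $L_t$-Lipschitz with $L_t=2\kappa\alpha_t/\alpha$. We have $1/\alpha\le\kappa$ and $4\kappa t-t(t-1)/4\le(16\kappa+1)^2/16\le20\kappa^2$. Therefore
\[
2tL_t\le\max\{4\kappa t,8\kappa^2\}\le A_{t-1}.
\]
In particular $\eta_tL_t\le\frac12$ and $t\le A_{t-1}$. Also $t^2\le5A_{t-1}$.

Let $\xi$ and $\xi'$ be the errors of $\hat H_t(z_{t-1})$ and $\hat H_t(w_t)$. Rescaling multiplies the noise in $\nabla_x$ by $1/\mu$ and the noise in $\nabla_y$ by $\alpha/\mu$. Then \eqref{eq:H} multiplies the latter by at most $1/\alpha$. So each error is conditionally centered, with second moment at most $2s^2$, and $\E\|\xi'-\xi\|^2\le4s^2$. Hence
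\begin{equation}\label{eq:error}
2A_{t-1}\E\|z_t-w_t\|^2\le4A_{t-1}\eta_t^2\big(L_t^2\,\E\|w_t-z_{t-1}\|^2+4s^2\big)\le A_{t-1}\E\|w_t-z_{t-1}\|^2+80s^2 .
\end{equation}

The updates give $z_t=z_{t-1}-\eta_tv$, where $v=\hat H_t(w_t)+w_t-\lambda^{r-1}+\theta_r(w_t-\bar z^{r-1})$. Expanding squares,
\[
\|z_t-z^*\|^2=\|z_{t-1}-z^*\|^2-2\eta_t\ip v{w_t-z^*}+\|z_t-w_t\|^2-\|z_{t-1}-w_t\|^2 .
\]
Multiply by $A_{t-1}$ and add $\frac t2\|z_t-z^*\|^2\le t\|w_t-z^*\|^2+A_{t-1}\|z_t-w_t\|^2$. Using $A_t=A_{t-1}+t/2$ and \eqref{eq:error}, we obtain
\[
A_t\E\|z_t-z^*\|^2\le A_{t-1}\E\|z_{t-1}-z^*\|^2-t\,\E\big[2\ip v{w_t-z^*}-\|w_t-z^*\|^2\big]+80s^2 .
\]
The bracket equals $U_r(w_t)+2\ip{H_t(w_t)+z^*-\lambda^*}{w_t-z^*}+2\ip{\xi'}{w_t-z^*}$. The last term has mean zero. Lemma~\ref{lem:momentum} bounds the middle term, since $\pi_t(w_t)=\tilde z_t$.
\end{proof}

\subsection{The Link Function}
\begin{lemma}\label{lem:link}
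The maximizer $(\phi,a,c)$ in \eqref{eq:link} is unique, and the following hold.
\begin{enumerate}
\item[(i)] The function $\psi_j$ is convex, and $\psi_j-\frac12\|P_jy\|^2$ is concave in $y$. The gradient of $\psi_j$ is $(\phi(u_j-u_{j+1})-a,\ v)$. It is $30$-Lipschitz and has norm at most $2\rho_j$.
\item[(ii)] Suppose that $P_jx=x_1u_j$, $\ip{u_{j+1}}x=x_2$ and $P_jy=y_1u_j$, where $x_1\ge x_2\ge0$, $y_1\ge0$ and $y_1+x_1-x_2\le\rho_j$. Then $a=c=0$ and $\phi=y_1+x_1-x_2$.
\item[(iii)] Let $\Gamma>0$ and $|\ip{u_{j+1}}x|\le\Gamma/4$, and consider the maximizer at $(x,y-\Gamma u_j)$. If $\|P_jz\|\le\Gamma/4$, it is zero. If $z$ is not aligned with $u_j$, it has $\phi=0$.
\end{enumerate}
Part (i) and the first claim of (iii) also hold when $\phi=0$ is imposed, with no condition on $\ip{u_{j+1}}x$.
\end{lemma}
\begin{proof}
Write $u=u_j$. For any vector $e$, put $e_\parallel=\ip eu$ and $e_\perp=P_je-e_\parallel u$.

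(i) Let $\vartheta=(\phi,a,c)$. The objective is $\ip{K\vartheta}z-\mathcal Q(\vartheta)$, where
\[
K\vartheta=(\phi(u_j-u_{j+1})-a,\ v),\qquad\mathcal Q(\vartheta)=\tfrac12\|v\|^2+\tfrac14\|a\|^2+\tfrac14\|c\|^2 .
\]
For every $\vartheta\in\R\times E_j\times E_j$ we have $|\phi|\le\|v\|+\|a\|+\|c\|$. So the quadratic form $\mathcal Q$ is positive definite, and
\[
\|K\vartheta\|^2\le(1+\sqrt2)^2(\|v\|+\|a\|+\|c\|)^2\le60\,\mathcal Q(\vartheta).
\]
The feasible set is closed and convex. So the maximizer is unique, and $\psi_j$ is convex with gradient $K\vartheta$. The optimality conditions at $z$ and $z'$ give
\[
\ip{K(\vartheta-\vartheta')}{z-z'}\ge2\mathcal Q(\vartheta-\vartheta')\ge\|K(\vartheta-\vartheta')\|^2/30,
\]
which proves the Lipschitz bound.

For feasible $\vartheta$ we have $v\in C_j$ and $v_\parallel=\phi+a_\parallel+c_\parallel$. Both components of $K\vartheta$ thus have norm at most $\sqrt2v_\parallel$, and
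\begin{equation}\label{eq:K}
\|K\vartheta\|\le2v_\parallel\le2\rho_j .
\end{equation}
After $\frac12\|P_jy\|^2$ is subtracted, $y$ enters the objective only through $-\frac12\|P_jy-v\|^2$. The objective is then jointly concave in $(y,\vartheta)$, so its maximum over $\vartheta$ is concave in $y$.

(ii) The stated point is feasible, and the derivative in $\phi$ vanishes there. The gradients in $a$ and $c$ are $-(2x_1-x_2)u$ and $-(x_1-x_2)u$. Both have nonpositive inner product with every element of $C_j$. By concavity, the point is optimal.

(iii) If $\|P_jz\|\le\Gamma/4$, then \eqref{eq:K} bounds the objective by $2v_\parallel\cdot\sqrt2\,\Gamma/4-\Gamma v_\parallel\le0$. So $\vartheta=0$ is the maximizer. This argument and those in (i) also apply when $\phi=0$ is imposed, in which case $u_{j+1}$ does not appear.

For the second claim, suppose that $\phi>0$. Slater's condition holds for the constraint $\frac12\|v\|^2\le\frac12\rho_j^2$, so it has a multiplier $\nu\ge0$. Put $e=P_jy-\Gamma u-(1+\nu)v$. Stationarity in $\phi$ gives
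\[
e_\parallel=\ip{u_{j+1}}x-x_\parallel .
\]
The gradients of the Lagrangian in $a$ and $c$ are $-P_jx+e_\parallel u-a/2$ and $e-c/2$. Each has nonpositive inner product with every element of $C_j$. Test the first against $u-x_\perp/\|x_\perp\|$ and the second against $u+e_\perp/\|e_\perp\|$, reading $0/0$ as $0$. Since $a,c\in C_j$, this gives
\[
\|x_\perp\|\le x_\parallel-e_\parallel+a_\parallel,\qquad\|e_\perp\|\le c_\parallel-e_\parallel .
\]
Since $v\in C_j$, we have $\|y_\perp\|\le\|e_\perp\|+(1+\nu)v_\parallel$. Since $\phi>0$, we have $a_\parallel+c_\parallel<(1+\nu)v_\parallel=y_\parallel-\Gamma-e_\parallel$. Adding these inequalities,
\[
\|x_\perp\|+\|y_\perp\|<x_\parallel-4e_\parallel+2y_\parallel-2\Gamma=5x_\parallel+2y_\parallel-4\ip{u_{j+1}}x-2\Gamma\le5x_\parallel+2y_\parallel .
\]
If $z$ is not aligned with $u$, then $\|x_\perp\|\ge5|x_\parallel|$ and $\|y_\perp\|\ge5|y_\parallel|$, which is a contradiction.
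\end{proof}

\end{document}
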